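# Linear Compression Can Accelerate Distributed SGD with Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** With synchronized linear compressors, distributed SGD with error feedback (D-EF-SGD) is unaffected by heterogeneous data (Stich, 2020). We ask how fast this algorithm can be when each worker sends $k$ numbers per round in dimension $d$, and only the compressors and a constant stepsize may be chosen.

For compressors drawn i.i.d. from any distribution, and $k\le d/2$, we show that the known dependence $(d/k)\kappa$ on the condition number $\kappa$ is optimal. Coordinating the compressors over time removes this barrier. We construct data-independent coordinate sketches with which the unmodified algorithm needs $\tilde O\big(\sigma^2/(\mu n\epsilon)+(d/k)\kappa^{2/3}\big)$ rounds on every smooth, strongly convex problem. On ill-conditioned problems it then needs fewer rounds than constant-stepsize SGD without compression. On quadratics the second term improves to $(d/k)\sqrt\kappa$, which is optimal among all data-independent sequences of linear compressors of rank $k$.

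## 1 Introduction

Suppose that $n$ workers jointly minimize

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

where $f$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. Worker $i$ has stochastic gradients of $f_i$ with variance at most $\sigma^2$. The functions $f_i$ may be arbitrarily dissimilar.

Stich (2020, Section 6) observed that dissimilarity has no effect on D-EF-SGD if all workers apply the same linear compressor in each round. For compression quality $\delta$, this gives the complexity

$$\tilde O\Big(\frac{\sigma^2}{\mu n\epsilon}+\frac\kappa\delta\Big).\tag{1}$$

Sending $k$ random coordinates gives $\delta=k/d$. Table 1 of that paper lists the stronger second term $\kappa$, without $\delta$, although the argument given there supports only (1).

The term $\kappa/\delta$ describes the worst compressor of quality $\delta$. But the user chooses the compressor and pays for the message length. We therefore ask what the *best* linear compressors of rank $k$ can achieve, with the algorithm left as it is.

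Our first contribution consists of two lower bounds on the coefficient of $\log(1/\epsilon)$ in the complexity. They hold for every choice of compressors and stepsize:

$$\text{i.i.d. compressors:}\quad\Omega\Big(\frac{d-k}{k}\,\kappa\Big),\qquad\qquad\text{arbitrary sequences:}\quad\Omega\Big(\frac dk(\sqrt\kappa-1)\Big).$$

Our main contribution is a sequence of compressors that exploits the room between these bounds:

$$\begin{aligned}
\text{smooth, strongly convex } f:&\qquad\tilde O\Big(\frac{\sigma^2}{\mu n\epsilon}+\frac dk\,\kappa^{2/3}\Big),\\
\text{quadratic } f:&\qquad\tilde O\Big(\frac{\sigma^2}{\mu n\epsilon}+\frac dk\,\sqrt\kappa\Big).
\end{aligned}$$

The compressors cycle through blocks of coordinates and multiply the selected block by a small gain. They require only a shared random seed. The quadratic bound is tight. For general $f$ we do not close the gap between the exponents $1/2$ and $2/3$.

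## 2 Related Work

Error feedback was introduced by Seide et al. (2014) and analyzed by Stich et al. (2018) and Stich and Karimireddy (2020). Its combination with linear aggregation is used in practice (Vogels et al., 2019). The sharpest analyses we know are those of Berg Thomsen et al. (2025, 2026), who obtain tight, non-accelerated rates in the worst case over contractive compressors. The lower bounds of Huang et al. (2022) and He et al. (2023) cover many algorithms, but also use an adversarial compressor. Our lower bounds concern one algorithm and hold for each compressor.

Acceleration under compression has been obtained by changing the algorithm (Qian et al., 2021; He et al., 2023; Gao et al., 2025). For example, sending mini-batch gradients in $d/k$ pieces to accelerated SGD (Ghadimi and Lan, 2013) gives $(d/k)\sqrt\kappa$ for general $f$. We do not improve on that rate. Our results show that the compressor alone can recover part of this gain, and all of it on quadratics.

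The construction draws on several known ideas. With the compressor $\theta I$, error feedback is the heavy-ball method (Polyak, 1964) in its iterate-averaging form (Sebbouh et al., 2021). With constant parameters, that method does not accelerate on general strongly convex functions (Lessard et al., 2016; Goujaud et al., 2023). We avoid this obstruction with the idea behind randomized midpoint integrators (Shen and Lee, 2019; Bou-Rabee and Marsden, 2022). For $k=d$ our scheme is a randomized heavy-ball method, and we claim no priority for that special case. The additional difficulty for $k<d$ is that the error buffer collects gradients at partly updated points.

We also use the structure of variational integrators (Marsden and West, 2001) and a property of sums of uniform variables familiar from dithered quantization (Gray and Stockham, 1993). Theorem 1 is analogous to limits on stabilization over fading channels (Elia, 2005). Theorem 2 applies the polynomial method (cf. Arjevani et al., 2016) to a determinant.

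## 3 Assumptions

### 3.1 Regularity and noise

The function $f$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$ and minimizer $x_\star$. We write $F_0=f(x_0)-f^\star$. The $f_i$ need only be differentiable.

In round $t$, worker $i$ obtains a stochastic gradient $g_t^i$. Given the past and all compressors, the errors $g_t^i-\nabla f_i(x_t)$ are independent across workers, have mean zero, and have second moment at most $\sigma^2$.

### 3.2 Compressors

A *rank-$k$ schedule* is a random sequence of matrices $C_t\in\mathbb R^{d\times d}$ of rank at most $k$, shared by all workers. It may depend on the parameters of the problem class, but not on the objective. Factoring $C_t$ shows that each worker sends $k$ numbers per round. We call $C_t$ a *$\delta$-compressor* if

$$\mathbb E\|x-C_tx\|^2\le(1-\delta)\|x\|^2\qquad\text{for every fixed }x.\tag{2}$$

> **Algorithm 1: D-EF-SGD with synchronized linear compressors** (Stich, 2020, Algorithm 6)
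>
> Input: $x_0$, a stepsize $\gamma>0$ and a schedule $(C_t)$. Set $e_0^i=0$. For $t=0,1,\dots$:
> 1. Worker $i$ sends $\Delta_t^i=C_t(e_t^i+g_t^i)$ and sets $e_{t+1}^i=e_t^i+g_t^i-\Delta_t^i$.
> 2. The model is updated to $x_{t+1}=x_t-\frac\gamma n\sum_i\Delta_t^i$.

Let $e_t$ and $g_t$ denote averages over the workers. By linearity,

$$x_{t+1}=x_t-\gamma C_t(e_t+g_t),\qquad e_{t+1}=(I-C_t)(e_t+g_t).\tag{3}$$

Here $g_t$ is unbiased for $\nabla f(x_t)$, with variance at most $\sigma^2/n$. All proofs use only (3).

## 4 Lower Bounds for Linear Compressors

In this section $\sigma=0$, and every worker holds $f_\lambda(x)=\frac\lambda2\|x-x_\star\|^2$ for an unknown $\lambda\in[\mu,L]$. The proofs are in Appendices B and C.

### 4.1 I.i.d. compressors

**Theorem 1 (i.i.d. compressors).** *Let $k<d$, and let the $C_t$ be i.i.d. linear $\delta$-compressors of rank at most $k$, for some $\delta>0$. Suppose that on both $f_\mu$ and $f_L$, and for every $x_0$, Algorithm 1 satisfies*

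$$\limsup_{t\to\infty}\big(\mathbb E\|x_t-x_\star\|^2\big)^{1/t}\le\varrho<1.$$

*Then*

$$\gamma L\le\frac{2k}{d-k}\qquad\text{and}\qquad\varrho\ge1-\frac{8k}{(d-k)\kappa}.$$

The matrices need not be projections, symmetric, or unbiased up to scale.

### 4.2 Arbitrary schedules

**Theorem 2 (arbitrary schedules).** *Fix a rank-$k$ schedule, a stepsize and a horizon $T$. Let $x_{\rm out}$ be an affine combination of $x_0,\dots,x_T$ whose weights may be random but do not depend on the objective. There are $\lambda\in[\mu,L]$ and $x_\star\ne x_0$ such that, on $f=f_\lambda$,*

$$\mathbb Ef(x_{\rm out})-f^\star\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2kT/d}F_0.$$

*In particular, accuracy $\epsilon$ requires $T\ge\frac d{4k}(\sqrt\kappa-1)\log(F_0/\epsilon)$.*

### 4.3 Discussion

**Tightness of (1).** For $k\le d/2$, Theorem 1 shows that no i.i.d. linear compressor improves the linear rate of random sparsification by more than a constant factor.

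**The rate without $\delta$.** Theorem 2 rules out a general bound with second term $\tilde O(\kappa)$: take $d/k\gg\sqrt\kappa$. The next section shows that a suitable schedule does attain this term once $\kappa\ge(d/k)^3$.

*Table 1. Best coefficient of $\log(1/\epsilon)$ for Algorithm 1, with $\sigma=0$, $k\le d/2$ and $\kappa\ge4$. The upper bounds in the first row are from Stich (2020).*

| Compressors of rank $k$ | Quadratic $f$ | Smooth, strongly convex $f$ |
|---|---|---|
| i.i.d. | $\Theta\big(\frac dk\kappa\big)$ | $\Theta\big(\frac dk\kappa\big)$ |
| arbitrary schedule | $\Theta\big(\frac dk\sqrt\kappa\big)$ | $O\big(\frac dk\kappa^{2/3}\big)$ and $\Omega\big(\frac dk\sqrt\kappa\big)$ |

## 5 Acceleration by the Choice of Compressors

### 5.1 Damped cyclic sketches

Split the coordinates into $m=\lceil d/k\rceil$ blocks of size at most $k$, with coordinate projections $P_0,\dots,P_{m-1}$. Draw $j_0$ uniformly from $\{0,\dots,m-1\}$. In round $j\in\{0,\dots,m-1\}$ of epoch $r\ge0$, use

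$$C_{rm+j}=\theta\,W_r\,P_{(j+j_0)\bmod m}.\tag{4}$$

Here $\theta>0$ is small. We use either *constant gains* $W_r=1$, or *dithered gains*

$$W_r=1+U_r-U_{r-4}\in[0,2],$$

where $U_{-4},U_{-3},\dots$ are independent and uniform on $[-\frac12,\frac12]$.

**Theorem 3 (D-EF-SGD with damped cyclic sketches).** *There are absolute constants $c_0,c_1,K>0$ with the following property. Run Algorithm 1 with the schedule (4) and $\gamma=\theta/(\mu m)$, in one of two settings:*

*(a) the gains are dithered and $\theta\le c_0\kappa^{-2/3}$;*

*(b) the gains are constant, $f$ is quadratic and $\theta\le c_0\kappa^{-1/2}$.*

*Then, for every multiple $T$ of $m$,*

$$\mathbb Ef(x_T)-f^\star\le K\Big(F_0\,e^{-c_1\theta T/m}+\frac{\theta\sigma^2}{\mu nm}\Big).$$

**Remark.** Choose $\theta$ as the minimum of its upper limit and $\epsilon\mu nm/(2K\sigma^2)$. For $\epsilon\le F_0/2$, accuracy $\epsilon$ is then reached in case (a) after

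$$O\Big(\Big(\frac{\sigma^2}{\mu n\epsilon}+\frac dk\kappa^{2/3}\Big)\log\frac{F_0}\epsilon\Big)$$

rounds. In case (b) the same holds with $\sqrt\kappa$ in place of $\kappa^{2/3}$.

**Remark.** Since $\mathbb EW_r=1$ and $\mathbb EW_r^2\le\frac76$, each $C_t$ satisfies (2) with $\delta=\theta/m$. This is a property of its marginal law. It does not hold conditionally on the earlier compressors, and the proof does not use it.

### 5.2 Discussion

**Damping and cycling.** For small $\theta$, the error buffer retains gradients over many epochs and acts as momentum. With i.i.d. sketches, the sampling variance cancels the benefit, as Theorem 1 shows. Visiting each block exactly once per epoch removes that variance.

**Dithering.** The gradients added to the buffer should account for the change of $f$ along the path. On a non-quadratic function, evaluations at regular intervals can do this with a systematic error. The dithers randomize the evaluation points while keeping $\sum_r(W_r-1)$ bounded. With lag four, all points queried in one epoch share three uniform shifts along the direction of motion. These cancel the two leading error terms in expectation (Lemma 8).

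### 5.3 Convergence Proof

Translate and rescale so that $x_\star=0$, $f^\star=0$ and $L=1$. Condition on $j_0$ and relabel the blocks so that $j_0=0$. Put

$$\eta=\gamma\theta m=\theta^2/\mu,\qquad s^2=\sigma^2/(nm).$$

Then $\theta\le c_0$ and $\eta\le c_0^2$. In case (a) we also have $\eta^2\le c_0^3\theta$. We take $c_0$ sufficiently small. Throughout, $O(\cdot)$ hides absolute constants and, for vectors, bounds the norm. A scalar added to a matrix stands for that multiple of $I$.

**One epoch.** Let $Q_j=\sum_{l<j}P_l$ and $\Lambda=\frac1m\sum_{j=0}^{m-1}(I-Q_j)$. The matrix $\Lambda$ is diagonal, with $0\preceq\Lambda\preceq I$. For a function $\phi$, define

$$F[\phi](X,X')=\frac1m\sum_{j=0}^{m-1}\phi\big((I-Q_j)X+Q_jX'\big).$$

If $\phi$ is 1-smooth, so is $F[\phi]$. We write $\nabla_1,\nabla_2$ for the gradients in its two arguments. Set $X_r=x_{rm}$, $p_r=\gamma\theta e_{rm}$, and

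$$a_r=\frac1m\sum_j(I-Q_j)g_{rm+j},\qquad a_r'=\frac1m\sum_jQ_jg_{rm+j},\qquad G_r=a_r+a_r'.$$

**Lemma 4.** *With $V_r=p_r+\eta a_r$, we have*

$$X_{r+1}=X_r-W_rV_r,\qquad p_{r+1}=p_r+\eta G_r-\theta W_rV_r,\tag{5}$$

$$(a_r,a_r')=\nabla F[f](X_r,X_{r+1})+(\xi_r,\xi_r').\tag{6}$$

*Given the history before epoch $r$ and all gains, $\xi_r$ and $\xi_r'$ have mean zero and second moment at most $s^2$.*

*Proof.* Block $j$ is sent only in round $j$ of the epoch. At that time,

$$\gamma\theta P_j(e_{rm+j}+g_{rm+j})=P_j\Big(p_r+\frac\eta m\sum_{l\le j}g_{rm+l}\Big)=P_jV_r.$$

Summing (3) over the epoch gives (5). It also follows that $x_{rm+j}=(I-Q_j)X_r+Q_jX_{r+1}$, which gives (6). Each of $\xi_r,\xi_r'$ is an average of $m$ martingale differences with second moment at most $\sigma^2/n$. ∎

**Local estimates.** Define the energy $H_b=\mathbb E[f(X_b)+\|p_b\|^2/\eta]$. Fix an epoch $b\ge0$ and write $r=b+4$, $H=H_b$ and $h=\nabla f(X_b)$. Put

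$$\Xi=\sum_{l=b}^{b+4}(\|\xi_l\|+\|\xi_l'\|),\qquad S=\|p_b\|+\eta\|h\|+\eta\Xi,\qquad R=(\eta+\theta)S+\eta\Xi.$$

The quantity $S$ bounds the distance travelled. The quantity $R=O(S)$ bounds the error made by freezing the gradient at $h$ and ignoring the damping.

**Lemma 5.** *For $0\le l\le4$, and also for $l=5$ in the first line,*

$$\begin{aligned}
&X_{b+l}=X_b+O(S),\qquad p_{b+l}=p_b+l\eta h+O(R),\\
&V_{b+l}=p_b+\eta(\Lambda+l)h+O(R),\\
&(a_{b+l},a_{b+l}')=(\Lambda h,(I-\Lambda)h)+O(S+\Xi).
\end{aligned}$$

*Moreover, $\mathbb E\|h\|^2\le2H$, $\mathbb E\,\Xi^2=O(s^2)$, and*

$$\mathbb ES^2=O(\eta H+\eta^2s^2),\qquad\mathbb E\,S\|h\|=O(\sqrt\eta H+\eta s^2).\tag{7}$$

*Proof.* Suppose that $p_{b+l}$ and $X_{b+l}-X_b$ are $O(S)$, as they are for $l=0$. All queries of that epoch lie within $2\|V_{b+l}\|$ of $X_{b+l}$. Hence

$$\|a_{b+l}\|\le\|h\|+O(S)+2\|V_{b+l}\|+\Xi.$$

Since $V_{b+l}=p_{b+l}+\eta a_{b+l}$ and $\eta\le\frac14$, we get $V_{b+l}=O(S)$. So every exact gradient in the epoch equals $h+O(S)$. Substituting in (5) and (6) gives the expansions and continues the induction. The moment bounds follow from $\|h\|^2\le2f(X_b)$, Lemma 4 and the Cauchy–Schwarz inequality. ∎

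**Energy balance.** The gradients of epoch $r$ increase $\|p\|^2/(2\eta)$ by

$$\mathcal A_r=\langle G_r,p_r\rangle+\frac\eta2\|G_r\|^2.$$

The central lemma says that this increase is matched by the decrease of a potential close to $f$. It is proved in Appendix A.

**Lemma 6.** *There are numbers $\Phi_4,\Phi_5,\dots$ such that, for every $b\ge0$ and $r=b+4$,*

$$\Phi_r=\mathbb Ef(X_b)+O(\sqrt\eta H+\eta s^2),\tag{8}$$

$$\mathbb E\mathcal A_r+\Phi_{r+1}-\Phi_r=O\big((\eta^2+\theta\sqrt\eta)H+\eta s^2\big).\tag{9}$$

*In case (b), the term $\eta^2H$ is absent.*

Smoothness alone would give $\eta H$ in place of $\eta^2H$, and no acceleration.

**Lemma 7 (Lyapunov function).** *Let*

$$\Psi_r=\frac1{2\eta}\mathbb E\big[\|p_r\|^2+\|p_r-\theta X_r\|^2\big]+2\Phi_r.$$

*Then, for $r=b+4$,*

$$\Psi_{r+1}\le\Psi_r-\frac\theta2H_b+O(\eta s^2),\qquad\frac{H_b}8-O(\eta s^2)\le\Psi_r\le O(H_b+\eta s^2).$$

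*Proof.* By (5), the vector $p_r-\theta X_r$ changes by exactly $\eta G_r$. It is a multiple of the usual virtual iterate $x-\gamma e$. Expanding both squares gives

$$\begin{aligned}
\Psi_{r+1}-\Psi_r={}&2(\mathbb E\mathcal A_r+\Phi_{r+1}-\Phi_r)-\theta\,\mathbb E\langle G_r,X_r\rangle\\
&-\frac\theta\eta\,\mathbb E\,W_r\langle V_r,p_r+\eta G_r\rangle+\frac{\theta^2}{2\eta}\mathbb E\,W_r^2\|V_r\|^2.
\end{aligned}\tag{10}$$

The first term is bounded by (9). The last is $O(\theta^2(H+\eta s^2))$ by (7).

For the second term, convexity and smoothness give $\langle\nabla f(x),X_r\rangle\ge f(X_r)-\frac12\|X_r-x\|^2$ for every $x$. Average this over the queries of epoch $r$. Since $f(X_r)=f(X_b)+O(S\|h\|+S^2)$ and the noise has mean zero,

$$\mathbb E\langle G_r,X_r\rangle\ge\mathbb Ef(X_b)-O(\sqrt\eta H+\eta s^2).$$

For the third term, put $\Delta=(\eta+\theta^2)H+\eta s^2$. By Lemma 5, each of $V_r$, $p_r$ and $p_r+\eta G_r$ differs from $p_b$ by $O(\eta\|h\|+R)$. This difference has second moment $O(\eta\Delta)$. The gain $W_r$ has mean one and is independent of $p_b$. Therefore

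$$\frac1\eta\mathbb E\,W_r\langle V_r,p_r+\eta G_r\rangle\ge\frac1\eta\mathbb E\|p_b\|^2-O(\sqrt{H\Delta}+\Delta)\ge\frac1\eta\mathbb E\|p_b\|^2-\frac H4-O(\Delta).$$

Altogether, (10) is at most

$$-\tfrac34\theta H+O\big((\eta^2+\theta\sqrt\eta+\theta^2)H+\eta s^2\big).$$

This proves the first claim for small $c_0$, because $\eta^2\le c_0^3\theta$ in case (a), and the $\eta^2$ term is absent in case (b).

The upper bound on $\Psi_r$ follows from (7), (8) and $\theta^2\|X_r\|^2/\eta=\mu\|X_r\|^2\le2f(X_r)$. The lower bound follows from (8) and $\mathbb E\|p_r\|^2\ge\frac12\mathbb E\|p_b\|^2-O(\eta\Delta)$. ∎

*Proof of Theorem 3.* Lemma 7 gives $\Psi_{r+1}\le(1-c_1\theta)\Psi_r+O(\eta s^2)$ for an absolute constant $c_1>0$. Since $p_0=0$, we have $\Psi_4\le O(F_0+\eta s^2)$. Unrolling the recursion and using the lower bound on $\Psi_{b+4}$ gives

$$\mathbb Ef(X_b)\le H_b=O\big(F_0e^{-c_1\theta b}+\eta s^2/\theta\big).$$

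Finally, $\eta s^2/\theta=\theta\sigma^2/(\mu nm)$. The bound keeps its form when the rescaling is undone. ∎

## 6 Conclusion

The speed of D-EF-SGD with linear compressors depends on how the compressors are arranged over time. Among i.i.d. choices, random sparsification is already optimal up to a constant when $k\le d/2$. Damped cyclic sketches with the same message length improve the dependence on the condition number. They keep the statistical term and the independence from heterogeneity, and they are optimal on quadratics. It remains open whether the exponent $2/3$ can be lowered for general smooth, strongly convex functions. Our lower bounds also leave open what sketches chosen from the observed gradients can achieve.

## References

- Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.
- D. Berg Thomsen, A. Taylor and A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.
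- D. Berg Thomsen, A. Taylor and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
- N. Bou-Rabee and M. Marsden. Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. Preprint, 2022.
- N. Elia. Remote stabilization over fading channels. *Systems & Control Letters*, 2005.
- Y. Gao, A. Rodomanov, J. Rack and S. U. Stich. Accelerated distributed optimization with compression and error feedback. arXiv:2503.08427, 2025.
- S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*, 2013.
- B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. Preprint, 2023.
- R. M. Gray and T. G. Stockham. Dithered quantizers. *IEEE Trans. Inf. Theory*, 1993.
- Y. He, X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612, 2023.
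- X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- J. E. Marsden and M. West. Discrete mechanics and variational integrators. *Acta Numerica*, 2001.
- B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- X. Qian, P. Richtárik and T. Zhang. Error compensated distributed SGD can be accelerated. *NeurIPS*, 2021.
- O. Sebbouh, R. M. Gower and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.
- F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.
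- R. Shen and Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
- S. U. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.
- S. U. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*, 2020.
- T. Vogels, S. P. Karimireddy and M. Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. *NeurIPS*, 2019.

## Appendix A: Energy Balance

### A.1 A dithering lemma

In this subsection, $U_0,\dots,U_4$ are auxiliary independent uniform variables on $[-\frac12,\frac12]$, and $u=U_1+U_2+U_3$. Let $\chi_1,\chi_2$ be fixed polynomials of degree at most two in these five variables. For a curve $\pi:\mathbb R\to\mathbb R^d$ with constant second derivative $\pi''=-w$, put

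$$\Gamma(\tau)=\big(\pi(4+U_0+\tau),\ \pi(5+U_4+\tau)\big),\qquad Z=\Gamma(u)+(\chi_1w,\chi_2w).$$

**Lemma 8.** *There are bounded functions $M_\nu(U_0,U_4,\tau)$, $\nu=1,2$, that depend only on $\chi_1,\chi_2$, vanish for $|\tau|>2$, and have the following property. For a 1-smooth function $\phi$, let $F=F[\phi]$ and*

$$J(\phi,\pi)=\mathbb E\Big[F\big(\Gamma(U_2+U_3-\tfrac12)\big)+\sum_{\nu=1}^2\int M_\nu\,\langle\nabla_\nu F(\Gamma(\tau)),w\rangle\,d\tau\Big].$$

*Then*

$$-\mathbb E\langle\nabla F(Z),\Gamma'(u)\rangle=J(\phi,\pi)-J\big(\phi,\pi(\cdot+1)\big)+O(\|w\|^2),$$

*with a constant that depends only on $\chi_1,\chi_2$.*

*Proof.* Condition on $U_0,U_4$. Write $\psi_\nu(\tau)=\langle\nabla_\nu F(\Gamma(\tau)),w\rangle$ and $\partial=\partial/\partial U_1$. For any expression $Y$, let $[\![Y]\!]$ be its value at $U_1=-\frac12$ minus its value at $U_1=\frac12$. Smoothness gives

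$$\begin{aligned}
\partial F(Z)&=\langle\nabla F(Z),\Gamma'(u)\rangle+\sum_\nu(\partial\chi_\nu)\psi_\nu(u)+O(\|w\|^2),\\
F(Z)&=F(\Gamma(u))+\sum_\nu\chi_\nu\psi_\nu(u)+O(\|w\|^2).
\end{aligned}$$

Integrate the first identity over $U_1$ and use the second at the two endpoints:

$$-\mathbb E\langle\nabla F(Z),\Gamma'(u)\rangle=\mathbb E[\![F(\Gamma(u))]\!]+\sum_\nu\mathcal K_\nu\psi_\nu+O(\|w\|^2),\tag{11}$$

where

$$\mathcal K_\nu\psi=\mathbb E\big([\![\chi_\nu\psi(u)]\!]+(\partial\chi_\nu)\psi(u)\big).$$

Since $U_2+U_3$ has a bounded density, $\mathcal K_\nu\psi=\int K_\nu\psi$ for a bounded kernel $K_\nu$ supported in $[-\frac32,\frac32]$.

For smooth $\psi$, we have $\mathcal K_\nu\psi=-\mathbb E[\chi_\nu\psi'(u)]$. This vanishes for every complex exponential $\psi$ of period one. Indeed, if $\psi$ is constant then $\psi'=0$. Otherwise, each monomial of $\chi_\nu$ omits one of $U_1,U_2,U_3$, and integration over that variable gives zero.

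Thus all Fourier coefficients of $\sum_{l\in\mathbb Z}K_\nu(\tau-l)$ vanish, so this sum is zero almost everywhere. Up to a null set, the function $M_\nu(\tau)=\sum_{l\ge0}K_\nu(\tau-l)$ is therefore supported in $[-\frac32,\frac12]$. It is bounded and satisfies $K_\nu(\tau)=M_\nu(\tau)-M_\nu(\tau-1)$. Hence

$$\mathcal K_\nu\psi_\nu=\int M_\nu(\tau)\big(\psi_\nu(\tau)-\psi_\nu(\tau+1)\big)\,d\tau.$$

Substitute this in (11) and average over $U_0,U_4$. ∎

### A.2 Proof of Lemma 6 in case (a)

Write $A\simeq B$ if $\mathbb EA-\mathbb EB$ is bounded as in (9). By Lemma 5, each of

$$RS,\qquad\eta(S+\Xi)^2,\qquad\eta^2\|h\|^2,\qquad\theta S\|h\|$$

has expectation of that size.

Let $D=\Lambda-\frac12$ and $\alpha_r=U_{r-4}+\dots+U_{r-1}$, so that $W_r=1+\alpha_{r+1}-\alpha_r$. Put $y_r=X_r+(\alpha_r+D)p_r$. For every $b$, define

$$h_b=\nabla f(X_b),\qquad v_b=p_b+\eta\Lambda h_b,\qquad\phi_b=f-\langle h_b,\cdot\rangle,$$

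$$\pi_b(\tau)=X_b+\sum_{l=0}^3U_{b-4+l}(v_b+l\eta h_b)-\tau v_b-\frac{\tau(\tau-1)}2\eta h_b.$$

These four objects are determined before epoch $b$, so they are independent of $U_b,U_{b+1},\dots$. The curve $\pi_b$ predicts the motion under the frozen gradient $h_b$. Every point at which $\phi_b$ is evaluated below lies within $O(S)$ of $X_b$. At such points, $\nabla\phi_b=O(S)$.

**Step 1: comparison with the predicted curve.** Let $r=b+4$, $h=h_b$, $\alpha=\alpha_r$ and $\alpha'=\alpha_{r+1}$. Lemma 5 and (5) give

$$X_r=\pi_b(4)-\sum_{l=0}^3U_{b+l}(v_b+l\eta h)+O(R),\tag{12}$$

$$X_{r+1}=X_r-(1+U_{b+4}-U_b)(v_b+4\eta h)+O(R).$$

Relative to $\pi_b(0)$, the coefficients of $v_b$ in these expressions are $-(4+\alpha)$ and $-(5+\alpha')$. Hence

$$(X_r,X_{r+1})=\big(\pi_b(4+\alpha),\pi_b(5+\alpha')\big)+(\chi_1\eta h,\chi_2\eta h)+O(R).\tag{13}$$

Here $\chi_1-\alpha^2/2$ and $\chi_2-\alpha'^2/2$ are linear forms in $U_b,\dots,U_{b+4}$ with absolute coefficients. We use Lemma 8 with these two polynomials. The right side of (13) is then $Z+O(R)$, with $w=\eta h$.

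Since $-\pi_b'(\tau)=p_b+\eta(D+\tau)h$, Lemma 5 also gives

$$\begin{aligned}
-\pi_b'(4+\alpha)&=p_r+\eta(\alpha+D)h+O(R),\\
-\pi_b'(5+\alpha')&=p_r+\eta(1+\alpha'+D)h+O(R).
\end{aligned}\tag{14}$$

Finally, substitute $X_{b+1}=X_b-W_bv_b+O(R)$, $v_{b+1}=v_b+\eta h+O(R)$ and $h_{b+1}=h+O(S)$ in the definition of $\pi_{b+1}$. For bounded $\tau$, this yields

$$\pi_{b+1}(\tau)=\pi_b(\tau+1)+4U_b\eta h+O(R).\tag{15}$$

**Step 2: balance over one epoch.** By (5),

$$y_{r+1}-y_r=-p_r+\eta(\alpha-1+D)a_r+\eta(\alpha'+D)a_r'+O(\theta S).$$

Put $\tilde a=a_r-\Lambda h$ and $\tilde a'=a_r'-(I-\Lambda)h$, so that $G_r=h+\tilde a+\tilde a'$. Expanding and using $D=\Lambda-\frac12$ gives

$$\begin{aligned}
\mathcal A_r+\langle h,y_{r+1}-y_r\rangle={}&\langle\tilde a,\ p_r+\eta(\alpha+D)h\rangle+\langle\tilde a',\ p_r+\eta(1+\alpha'+D)h\rangle\\
&+\eta\big\langle h,(\alpha\Lambda+\alpha'(I-\Lambda))h\big\rangle+\frac\eta2\|\tilde a+\tilde a'\|^2+O(\theta S\|h\|).
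\end{aligned}$$

The first term on the second line has mean zero. The other two are $O(\eta(S+\Xi)^2+\theta S\|h\|)$.

By (6), $(\tilde a,\tilde a')=\nabla F[\phi_b](X_r,X_{r+1})+(\xi_r,\xi_r')$. The noise contributes zero to the expectation of the first line, by Lemma 4. In the remaining inner products both factors are $O(S)$, so substituting (13) and (14) costs $O(RS)$. Apply Lemma 8 conditionally on the history before epoch $b$:

$$\mathcal A_r+\langle h,y_{r+1}-y_r\rangle\simeq J(\phi_b,\pi_b)-J\big(\phi_b,\pi_b(\cdot+1)\big).\tag{16}$$

**Step 3: updating the curve.** Replace $\pi_b(\cdot+1)$ by $\pi_{b+1}$ in $J(\phi_b,\cdot)$, using (15). The function-value part of $J$ changes by $U_b$ times a quantity determined before epoch $b$, plus $O(RS+\eta^2\|h\|^2)$. The first contribution has mean zero.

In the integral part, the gradient changes by $O(\eta\|h\|+R)$ and $w$ changes by $O(\eta S)$. That part therefore changes by $O(\eta^2\|h\|^2+RS)$. Thus

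$$J\big(\phi_b,\pi_b(\cdot+1)\big)\simeq J(\phi_b,\pi_{b+1}).\tag{17}$$

**Step 4: updating the frozen gradient.** For a linear function $\langle c,\cdot\rangle$, we have $F[\langle c,\cdot\rangle](X,X')=\langle c,\Lambda X+(I-\Lambda)X'\rangle$. In the first part of $J$, the two arguments of $\pi_b$ have means $\frac72$ and $\frac92$. Since $\frac72\Lambda+\frac92(I-\Lambda)=4-D$,

$$J(\langle c,\cdot\rangle,\pi_b)=\big\langle c,\ \pi_b(0)-(4-D)p_b+\eta B_1h_b\big\rangle.$$

By (12) and Lemma 5,

$$y_{b+4}=\pi_b(0)-(4-D)p_b+\eta B_2h_b+N_b+O(R).$$

Here $N_b$ is linear in $U_b,\dots,U_{b+3}$, with coefficients determined before epoch $b$. The matrices $B_1,B_2$ are fixed polynomials in $\Lambda$ with absolute coefficients. So $B=B_2-B_1$ is symmetric, does not depend on $b$, and has norm $O(1)$.

Apply these two identities at $b+1$, with $c=h_{b+1}-h_b=O(S)$. This vector is determined before epoch $b+1$. The expansion involves only epochs $b+1,\dots,b+4$, so its remainder is again $O(R)$. We obtain

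$$\begin{aligned}
\langle c,y_{r+1}\rangle-J(\langle c,\cdot\rangle,\pi_{b+1})&\simeq\eta\langle c,Bh_{b+1}\rangle\\
&\simeq\frac\eta2\langle h_{b+1},Bh_{b+1}\rangle-\frac\eta2\langle h_b,Bh_b\rangle.
\end{aligned}\tag{18}$$

The last step drops $\frac\eta2\langle c,Bc\rangle=O(\eta S^2)$.

**Step 5: the potential.** For $r=b+4$, define

$$\Phi_r=\mathbb E\Big[\langle h_b,y_r\rangle+J(\phi_b,\pi_b)-\frac\eta2\langle h_b,Bh_b\rangle\Big].$$

The functional $J$ is linear in its first argument, and $\phi_{b+1}=\phi_b-\langle c,\cdot\rangle$. By (17) and (18),

$$\Phi_{r+1}\simeq\langle h_b,y_{r+1}\rangle+J\big(\phi_b,\pi_b(\cdot+1)\big)-\frac\eta2\langle h_b,Bh_b\rangle.$$

Together with (16), this proves (9).

For (8), note that $y_r=X_b+O(S)$ and $J(\phi_b,\pi_b)=\phi_b(X_b)+O(S^2)$. Hence $\Phi_r=\mathbb Ef(X_b)+O(\mathbb E[S\|h\|+S^2])$, and (7) applies. ∎

### A.3 Proof of Lemma 6 in case (b)

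Let $f(x)=\frac12\langle x,Ax\rangle$. Without noise and without the term $\theta V_r$, equations (5) and (6) define a linear map

$$\mathcal T(X,p)=(X-V,\ V+\eta a'),\qquad V=p+\eta a,\qquad(a,a')=\nabla F[f](X,X-V).$$

Since $\eta\le\frac14$, the equation for $V$ has a unique solution. Both $V$ and $a$ are linear in $(AX,p)$, with

$$V=O(\|p\|+\eta\|AX\|),\qquad a=O(\|AX\|+\|p\|).$$

For two states $(X,p)$ and $(\hat X,\hat p)$, one application of $\mathcal T$ changes $\langle X,\hat p\rangle$ by

$$-\langle V,\hat V\rangle+\eta\big\langle(X,X-V),\ \nabla F[f](\hat X,\hat X-\hat V)\big\rangle.$$

This is symmetric in the two states, because $F[f]$ is a quadratic form. So $\mathcal T$ preserves $\langle X,\hat p\rangle-\langle p,\hat X\rangle$. Taking $(\hat X,\hat p)=\mathcal T(X,p)$ shows that $\mathcal T$ preserves $\|p\|^2/(2\eta)+\Phi(X,p)$, where

$$\begin{aligned}
\Phi(X,p)&=\tfrac12\langle X,a+a'\rangle+\tfrac12\langle p,a\rangle\\
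&=f(X)-\tfrac12\langle AX,(I-\Lambda)V\rangle+\tfrac12\langle p,a\rangle.
\end{aligned}$$

Set $\Phi_r=\mathbb E\Phi(X_r,p_r)$. The last expression, Lemma 5 and (7) give (8). The same expression shows that $\Phi$ has Hessian $O(1)$ and that $\nabla_p\Phi=O(\|AX\|+\|p\|)$.

Under $\mathcal T$, the left side of (9) would be zero. Restoring the noise of epoch $r$ adds fixed linear images of $(\xi_r,\xi_r')$ to $G_r$ and to the next state. These have sizes $O(\Xi)$ and $O(\eta\Xi)$, respectively, and conditional mean zero. Only their quadratic terms contribute, for a total of $O(\eta s^2)$.

Restoring the damping subtracts $\theta V_r$ from $p_{r+1}$. This changes $\Phi$ by $O(\theta S(\|h\|+S))$, which has expectation $O(\theta\sqrt\eta H+\eta s^2)$. ∎

## Appendix B: Proof of Theorem 1

Translate so that $x_\star=0$. For $\lambda\in\{\mu,L\}$, put $\ell=\gamma\lambda$, $z_t=x_t-\gamma e_t$ and $\bar C=\mathbb EC_t$. Recursion (3) becomes

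$$z_{t+1}=z_t-\ell x_t,\qquad u_t=x_t-z_{t+1},\qquad x_{t+1}=x_t-C_tu_t.\tag{19}$$

**Convergence from every initial state.** By (2) and Jensen's inequality, $\|I-\bar C\|<1$. So $\bar C$ is invertible. Since $C_t$ is independent of $u_t$,

$$\mathbb E\|\bar Cu_t\|^2\le\mathbb E\|x_{t+1}-x_t\|^2.$$

Thus $u_t$ and $z_t$ also decay in mean square at rate $\varrho$, whenever $z_0=x_0$.

Now take any initial state $(x_0,z_0)$. The state $(u_0/\ell,u_0/\ell)$ produces the same $u_0$. After one step, the two states differ by $(v,v)$, where $v=x_0-u_0/\ell$ is deterministic. By linearity and the i.i.d. assumption, (19) converges at rate $\varrho$ from every initial state.

**The stepsize bound.** Take $\lambda=L$, $z_0=0$ and a standard Gaussian $x_0$. The sums

$$\Sigma_x=\sum_t\mathbb E\,x_tx_t^\top,\qquad\Sigma_u=\sum_t\mathbb E\,u_tu_t^\top,\qquad Y=\sum_t\mathbb E\,u_tx_t^\top$$

converge. The first two are positive definite, because $u_0=(1+\ell)x_0$. Let $M=\mathbb E[C_0\Sigma_uC_0^\top]$. Summing the expected increments of $x_tx_t^\top$, $z_tz_t^\top$ and $x_tz_t^\top$ gives, respectively,

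$$\bar CY+Y^\top\bar C^\top=M+I,\qquad Y+Y^\top=(2+\ell)\Sigma_x,\qquad\bar C(\Sigma_u-Y)=\ell\,\Sigma_x.\tag{20}$$

Consider the matrix $N=\Sigma_u^{-1/2}\bar C^{-1}C_0\Sigma_u^{1/2}$. It has rank at most $k$ and mean $I$. Therefore

$$\mathbb E\|N\|_F^2\ge\frac{\mathbb E(\operatorname{tr}N)^2}k\ge\frac{d^2}k.$$

On the other hand, the first, third and second identities of (20), in that order, give

$$\begin{aligned}
\mathbb E\|N\|_F^2&=\operatorname{tr}\big(\bar C^{-\top}\Sigma_u^{-1}\bar C^{-1}M\big)\le2\operatorname{tr}\big(\bar C^{-\top}\Sigma_u^{-1}Y\big)\\
&=\frac2\ell\Big(\operatorname{tr}(\Sigma_x^{-1}Y)-\operatorname{tr}(\Sigma_x^{-1}Y^\top\Sigma_u^{-1}Y)\Big)\le\frac{2+\ell}\ell\,d.
\end{aligned}$$

Hence $d/k\le1+2/\ell$, which is $\gamma L\le2k/(d-k)$.

**The rate bound.** Now take $\lambda=\mu$, and let $c\ne0$ be a possibly complex eigenvalue of $\bar C$. On an associated invariant subspace, the mean of (19) evolves by the matrix

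$$\begin{pmatrix}1-c(1+\ell)&c\\-\ell&1\end{pmatrix}.$$

By convergence from every initial state, its eigenvalues $w_1,w_2$ have modulus at most $\sqrt\varrho$. They satisfy $w_1w_2=1-c$ and $(1-w_1)(1-w_2)=c\ell$. Consequently,

$$1+\frac1\ell=\frac1{1-w_1}+\frac1{1-w_2}\le\frac2{1-\sqrt\varrho}.$$

It follows that

$$1-\varrho\le2(1-\sqrt\varrho)\le4\gamma\mu\le\frac{8k}{(d-k)\kappa}.\qquad∎$$

## Appendix C: Proof of Theorem 2

Translate so that $x_\star=0$. Fix a realization of the schedule and of the output weights. On $f_\lambda$ we have $x_{\rm out}=P(\lambda)x_0$, for a matrix polynomial $P$ with $P(0)=I$.

**The determinant has degree at most $kT$.** Factor $C_t=B_tA_t$, with $B_t\in\mathbb R^{d\times k}$ and $A_t\in\mathbb R^{k\times d}$. Let $u_t=A_t(e_t+g_t)\in\mathbb R^k$. Then

$$x_t=x_0-\gamma\sum_{s<t}B_su_s,\qquad e_t+g_t=\lambda\sum_{s\le t}x_s-\sum_{s<t}B_su_s.$$

The stacked vector $u=(u_0,\dots,u_{T-1})\in\mathbb R^{kT}$ therefore satisfies

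$$u=N(\lambda)u+\lambda Ex_0,\qquad x_{\rm out}=x_0+Du.$$

Here $E$ and $D$ do not depend on $\lambda$, and $N(\lambda)$ is strictly lower triangular and affine in $\lambda$. Since $\det(I-N(\lambda))=1$, Sylvester's determinant identity gives

$$\det P(\lambda)=\det\big(I_d+\lambda D(I-N(\lambda))^{-1}E\big)=\det\big(I_{kT}-N(\lambda)+\lambda ED\big).$$

This polynomial has degree at most $kT$.

**The determinant cannot be small on $[\mu,L]$.** Put

$$\lambda(w)=\frac{L+\mu}2-\frac{L-\mu}4(w+w^{-1}),\qquad w_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The map $\lambda(\cdot)$ sends the unit circle to $[\mu,L]$, and $\lambda(w_0)=0$. The function $q(w)=w^{kT}\det P(\lambda(w))$ is a polynomial with $q(w_0)=w_0^{kT}$.

Let $\nu$ be the probability measure on the unit circle given by the Poisson kernel at $w_0$. Subharmonicity of $\log|q|$ yields

$$\int\log|\det P(\lambda(w))|\,d\nu(w)\ge kT\log w_0.$$

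The arithmetic–geometric mean inequality for singular values gives $\|P\|_F^2/d\ge|\det P|^{2/d}$. By Jensen's inequality,

$$\int\frac1d\|P(\lambda(w))\|_F^2\,d\nu(w)\ge w_0^{2kT/d}.$$

The measure $\nu$ does not depend on the realization. After taking expectations, there is thus a fixed $\lambda\in[\mu,L]$ with $\mathbb E\|P(\lambda)\|_F^2/d\ge w_0^{2kT/d}$. For this $\lambda$, some standard basis vector $x_0$ satisfies $\mathbb E\|x_{\rm out}\|^2\ge w_0^{2kT/d}\|x_0\|^2$.

Multiplying by $\lambda/2$ proves the first claim. The bound on $T$ follows from $\log(1/w_0)\le2/(\sqrt\kappa-1)$. ∎
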